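# On observability of Rényi's entropy after local coarse graining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse graining into a fixed number of cells removes Lesche's instability of Rényi's entropy. We show that local coarse graining of an extended system can create this instability, and we determine exactly when. Consider classical Gibbs states with finite spin spaces and bounded finite-range interactions on graphs of bounded degree with $N$ sites. Let each site report one of $q$ values, computed from a window of bounded radius. Rényi's entropy of order $\alpha\neq1$ is Lesche stable, for every radius and interaction strength, if and only if deleting an arbitrarily small fraction of the sites cuts the graphs into pieces of at most $(\alpha/|1-\alpha|+o(1))\log_qN$ sites. On cubic lattices of dimension at least two, with windows allowed to grow, it is stable if and only if the window volume is $o(\log N)$.

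## I. Introduction

An entropy can be regarded as observable only if states which no experiment tells apart have nearly the same entropy per particle. Lesche made this requirement precise and showed that, among the Rényi entropies, only Shannon's satisfies it on the set of all distributions [1]. The failure is produced by admixing, with a tiny weight, a macrostate of very different entropy [2].

Much of the later discussion has asked whether such admixtures are physical [3–5]. Continuity has been established under boundedness or decay assumptions [5,6]. For unrestricted distributions, strong continuity bounds are available [7,8], but they necessarily deteriorate with the number of microstates and take no account of spatial structure. Jizba and Arimitsu [3] raised two physical points. They showed that Lesche's examples become harmless once the outcomes are grouped into a fixed number of cells, and they argued that the critical distributions do not occur in thermal equilibrium.

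These points suggest a question which does not seem to have been asked: is Rényi's entropy observable in an equilibrium system that has been coarse grained? In an extended system coarse graining is usually local, as in a block-spin transformation or a decimation. The number of outcomes then stays exponentially large, and the resulting state need not be Gibbsian [9]. Neither argument of Ref. [3] applies.

Here we answer the question for classical systems with bounded finite-range interactions on arbitrary graphs of bounded degree. The answer depends on a single number $\kappa\in[0,\infty]$, the size of the pieces into which the graphs can be cheaply cut, in units of $\log_qN$. The orders that are observable under all local coarse grainings are exactly those with

$$|1-1/\alpha|\le 1/\kappa .$$

Thus all orders are observable on lattices and trees, whatever the temperature, while on expanders only Shannon's entropy is. Every intermediate value of $\kappa$ occurs.

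Several ingredients have earlier sources. Cutting graphs into bounded pieces is the subject of fragmentability and hyperfiniteness [10–12], where the peeling argument of Section IV B is standard. Approximation of Rényi entropies by finite blocks is familiar for stationary processes [13]. The use of expansion to produce many-wise independent variables by local rules goes back to Siegel [14]. The entropy gap itself comes from Lesche's admixture [2]. Our contribution is to realize that admixture by local rules at the optimal exponential rate on every bounded-degree graph, and to prove the matching converse.

Section II formulates the criterion, and Section III collects the required properties of Rényi entropies. Section IV proves the main result for fixed windows. Section V treats growing windows on cubic lattices, and Section VI extends the results to quantum states with a finite range of correlations.

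## II. Lesche's criterion for coarse-grained systems

Fix integers $q\ge2$ and $\Delta\ge2$. All logarithms are to base $q$. Let $G$ be a graph of maximum degree at most $\Delta$ on a set $V$ of $N$ sites. The *window* of a site $v$ is the ball $B_r(v)$ of radius $r$.

Each site carries a microscopic variable $x_v$, taking values in an arbitrary finite set, with a positive a priori distribution $\nu_v$. The equilibrium state and the recorded variables are

$$\mu(x)\propto\prod_v\nu_v(x_v)\;q^{-\sum_vh_v(x)},\qquad y_v=f_v(x)\in\mathbb Z_q .\tag{1}$$

Here $h_v$ and $f_v$ depend only on the variables in $B_r(v)$, and $|h_v|\le J$. The temperature is absorbed in $J$. No homogeneity is assumed, and independent readout noise can be included in $x_v$.

Let $\mathcal C(G,r,J)$ be the set of all laws of $y=(y_v)$ obtained in this way. The case $J=0$ describes coarse grainings of independent spins.

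Consider a sequence of such graphs $G_i$ with $N_i\to\infty$, and classes $\mathcal C_i$ of laws of $y$. The maximal entropy is $N_i$. We call an entropy $\mathcal I$ *stable* on these classes if for every $c>0$ there is $\delta>0$ such that, for all $i$ and all $P,Q\in\mathcal C_i$,

$$\|P-Q\|_1\le\delta\ \Longrightarrow\ |\mathcal I(P)-\mathcal I(Q)|<cN_i .\tag{2}$$

This is Lesche's condition restricted to the $\mathcal C_i$. Rényi entropies of positive order are uniformly continuous on each finite simplex, so only large $i$ matter.

For $0<\varepsilon<1$, let $k_\varepsilon(G)$ be the least $k$ such that deleting at most $\varepsilon N$ sites leaves only components of at most $k$ sites. Put

$$\kappa=\sup_{0<\varepsilon<1}\ \limsup_{i\to\infty}\frac{k_\varepsilon(G_i)}{\log N_i}.\tag{3}$$

## III. Rényi entropies

Throughout, $\alpha\in(0,\infty]$ is fixed, $\alpha\ne1$, and

$$\theta=|1-1/\alpha| .$$

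With $\|P\|_\alpha=(\sum_yP(y)^\alpha)^{1/\alpha}$, Rényi's entropy is

$$\mathcal I_\alpha(P)=\frac{1}{1-\alpha}\log\sum_yP(y)^\alpha=\pm\frac1\theta\log\|P\|_\alpha .\tag{4}$$

The upper sign holds for $\alpha<1$ and the lower for $\alpha>1$. The last expression also covers $\alpha=\infty$.

This entropy is additive for independent variables, does not increase under deterministic maps, and lies between zero and the logarithm of the size of the support. Discarding $m$ of the variables $y_v$ lowers it by at most $m$. Indeed, if $y''$ denotes those variables and $y'$ the others, then $\sum_{y''}P(y',y'')^\alpha$ lies between $P(y')^\alpha$ and $q^{m(1-\alpha)}P(y')^\alpha$.

If two distributions satisfy $P\ge q^{-\zeta}R$ pointwise, Eq. (4) gives

$$\mathcal I_\alpha(P)\le\mathcal I_\alpha(R)+\zeta/\theta\quad(\alpha>1),\qquad \mathcal I_\alpha(P)\ge\mathcal I_\alpha(R)-\zeta/\theta\quad(\alpha<1).\tag{5}$$

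In particular, distributions that agree up to a factor $q^{\pm\zeta}$ have entropies within $\zeta/\theta$ of each other.

We also need the fact that an entropy difference is always witnessed by an event which is not too rare.

**Lemma 1.** *Let $R,R'$ be distributions on a set of at most $q^k$ points. If $\lambda>0$ and $\|R\|_\alpha\ge2^{1+1/\alpha}\lambda\|R'\|_\alpha$, then some event $E$ satisfies*

$$R(E)\ge\lambda R'(E),\qquad R(E)\ge\lambda q^{-\theta k}.$$

*Proof.* Take $E=\{R\ge\lambda R'\}$, which gives the first inequality. We have

$$\|R\|_\alpha\le2^{1/\alpha}\max\{\|R1_E\|_\alpha,\|R1_{E^c}\|_\alpha\},\qquad \|R1_{E^c}\|_\alpha\le\lambda\|R'\|_\alpha .$$

Hence $\|R1_E\|_\alpha\ge\lambda\|R'\|_\alpha$. For $\alpha>1$, use $R(E)\ge\|R1_E\|_\alpha$ and $\|R'\|_\alpha\ge q^{-\theta k}$. For $\alpha<1$, use $R(E)\ge q^{-\theta k}\|R1_E\|_\alpha$ and $\|R'\|_\alpha\ge1$. ∎

## IV. Observability of Rényi entropies: Fixed windows

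**Theorem 1.** *Let $G_i$ have maximum degree at most $\Delta$ and $N_i\to\infty$. Then $\mathcal I_\alpha$ is stable on the classes $\mathcal C(G_i,r,J)$ for every fixed $r$ and $J$ if and only if $\theta\kappa\le1$. If $\theta\kappa>1$, stability fails for some fixed $r$ already at $J=0$.*

Behind this criterion lies an estimate valid on each single graph. The distance at which an extensive entropy difference can be hidden is about $Nq^{-\theta k_\varepsilon}$.

**Theorem 2.** *The following hold for all graphs $G$ of maximum degree at most $\Delta$, with constants independent of $G$.*

*(a) Given $r$, $J$ and $0<c\le1$, put $\gamma=\theta c/120$. There are $\varepsilon>0$ and $k_0$ such that, if $N\ge k_0$, any $P,Q\in\mathcal C(G,r,J)$ with $|\mathcal I_\alpha(P)-\mathcal I_\alpha(Q)|\ge cN$ satisfy*

$$\|P-Q\|_1\ge\min\{1,\,Nq^{-(\theta-\gamma)k}\},\qquad k=\max\{k_\varepsilon(G),k_0\}.$$

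*(b) Given $0<\varepsilon<1$ and $0<\gamma<\theta$, there are $r$ and $L$ such that, if $k_\varepsilon(G)>L$, some $P,Q\in\mathcal C(G,r,0)$ satisfy*

$$\mathcal I_\alpha(Q)-\mathcal I_\alpha(P)\ge\frac{\gamma\varepsilon}{8\theta}N,\qquad\|P-Q\|_1\le Nq^{-(\theta-\gamma)k_\varepsilon(G)} .$$

### A. Region of stability

We turn an entropy difference into a statistical test. No decay of correlations is needed, so phase transitions cause no difficulty.

**Lemma 2.** *Let $0<c\le1$ and $\gamma=\theta c/120$. There are $\tau\in(0,1)$ and $k_0$, depending only on $\alpha,q,c$, with the following property. Partition $V$ into blocks of at most $k$ sites, where $k_0\le k\le N$. Suppose that each window meets at most $b$ blocks, and that the set $T$ of sites whose windows meet more than one block satisfies*

$$(1+Jb)|T|\le\tau N .\tag{6}$$

*Then any $P,Q\in\mathcal C(G,r,J)$ with $|\mathcal I_\alpha(P)-\mathcal I_\alpha(Q)|\ge cN$ obey*

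$$\tfrac12\|P-Q\|_1\ge1-e^{-s}-sq^{-2\gamma k}\qquad\text{for all }0<s\le Nq^{-(\theta-\gamma)k}.\tag{7}$$

*Proof.* Choose $\tau$ with $(1+2/\theta)\tau\le c/4$ and $\tau\le c\gamma/16$. Choose $k_0\ge1$ so that

$$q^{\gamma k}\ge\max\{2^{1+1/\alpha},\,8k/c\}\qquad(k\ge k_0).\tag{8}$$

Merge pairs of blocks of at most $k/2$ sites for as long as possible. This preserves the hypotheses and leaves at most $2N/k+1\le3N/k$ blocks.

Let $\mu$ be the state (1) underlying $P$, and obtain $\mu_0$ by deleting the terms $h_v$ with $v\in T$. Then $\mu_0$ is a product over the blocks and agrees with $\mu$ up to a factor $q^{\pm2J|T|}$. For a block $B$, the vector $y_B=(y_v)_{v\in B\setminus T}$ depends only on $x_B=(x_v)_{v\in B}$. Let $P_B$ be its law under $\mu_0$. By Section III,

$$\Big|\mathcal I_\alpha(P)-\sum_B\mathcal I_\alpha(P_B)\Big|\le(1+2J/\theta)|T|\le cN/4 .$$

Define $Q_B$ in the same way and put $g_B=|\mathcal I_\alpha(P_B)-\mathcal I_\alpha(Q_B)|$. Then

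$$\sum_Bg_B\ge cN/2,\qquad g_B\le k .\tag{9}$$

Let $t_B$ count the sites of $T$ whose windows meet $B$, so that $J\sum_Bt_B\le\tau N$. Under $\mu$, the conditional law of $x_B$ given all other variables agrees with its law under $\mu_0$ up to a factor $q^{\pm2Jt_B}$. The same holds for the state underlying $Q$.

Blocks with $g_B<ck/24$ contribute at most $cN/8$ to the sum (9). Blocks with $2Jt_B>\gamma k$ number at most $2\tau N/(\gamma k)$, so they also contribute at most $cN/8$. At least $cN/(4k)$ blocks are therefore of neither kind. After exchanging $P$ and $Q$ if necessary, we obtain $m\ge cN/(8k)$ blocks with

$$2Jt_B\le\gamma k,\qquad\|P_B\|_\alpha\ge q^{\theta ck/24}\|Q_B\|_\alpha=q^{5\gamma k}\|Q_B\|_\alpha .$$

On each of them, Lemma 1 with $\lambda=q^{4\gamma k}$ supplies an event $E_B$ such that

$$w_B:=P_B(E_B)\ge q^{(4\gamma-\theta)k},\qquad Q_B(E_B)\le q^{-4\gamma k}w_B .$$

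Put $\omega=sq^{\gamma k}/m$. By (8), $\omega\le(8k/c)q^{(2\gamma-\theta)k}\le w_B$. Say that $B$ *fires* if $y_B\in E_B$ and an independent coin of success probability $\omega/w_B$ succeeds.

Under $P$, each of the $m$ blocks fires with probability at least $\omega q^{-\gamma k}=s/m$, conditionally on the variables and coins of all other blocks. So some block fires with probability at least $1-e^{-s}$. Under $Q$, a union bound shows that this probability is at most $m\omega q^{\gamma k}q^{-4\gamma k}=sq^{-2\gamma k}$. This proves (7). ∎

To prove Theorem 2(a), take $b=\Delta^{r+1}$, which bounds the size of a window, and $\varepsilon=\tau/[b(1+Jb)]$. Let $S$ be a set of at most $\varepsilon N$ sites realizing $k_\varepsilon(G)$. As blocks, use the components of $G-S$ and the single sites of $S$. A window that avoids $S$ lies in one block, so $|T|\le b|S|$ and (6) holds. Now take $s=\min\{1,Nq^{-(\theta-\gamma)k}\}$. Since $1-e^{-s}\ge0.6s$ and $q^{-2\gamma k}\le1/64$, Eq. (7) gives $\|P-Q\|_1\ge s$.

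Suppose next that $\theta\kappa\le1$. For large $i$ the same blocks have at most $k=(\log N_i)/(\theta-\gamma/2)$ sites, and $k_0\le k\le N_i$. We may then take $s=q^{\gamma k/2}$, a positive power of $N_i$. This yields

$$\tfrac12\|P-Q\|_1\ge1-e^{-s}-s^{-3}\longrightarrow1 .\tag{10}$$

The stability assertion of Theorem 1 follows. In fact, states whose entropy densities differ by a fixed amount can be told apart, with vanishing error, from a single configuration.

### B. Region of instability

We now prove Theorem 2(b). Sparse random switches will decide whether a site displays a combination of a few shared variables. Expansion makes these combinations exactly independent until a large droplet of switches is on. Rényi's entropy nevertheless feels the rare state in which all switches are on.

Write $k=k_\varepsilon(G)$ and $\eta=\varepsilon/2$. For an integer $L$, put $L'=(\Delta+1)L$ and $D=\Delta L'$. Let $\ell$ be the least integer with $qD^22^{-\ell}\le1/(L+1)$. As $\ell=O(\log L)$, we can fix $L$, and then an integer $t$, such that

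$$D^2q^{-\gamma L/2}\le\frac13,\qquad\frac{\ell+2}{L}\le\frac{\gamma}{4\theta},\qquad(1+\eta)^t\ge L' .\tag{11}$$

Set $r=t+L'$ and assume $k>L$.

#### 1. An expanding subgraph

Start with $U=V$. Whenever a nonempty set $A\subset U$ with $|A|<k$ has fewer than $\eta|A|$ neighbors in $U\setminus A$, remove both $A$ and these neighbors from $U$.

When the process stops, the removed neighbors form a set $S$ with $|S|\le\eta N$. Every component of $G-(S\cup U)$ lies in one of the sets $A$, and so has fewer than $k$ sites. The definition of $k$ forces $|S|+|U|>\varepsilon N$. Thus

$$n:=|U|>\varepsilon N/2 .$$

For the rest of the construction, adjacency and balls refer to the subgraph induced on $U$. Each nonempty set of fewer than $k$ sites grows by a factor of at least $1+\eta$ when its neighbors are added. Every component therefore has at least $k$ sites, and

$$|B_t(A)|<k\ \Longrightarrow\ |B_t(A)|\ge L'|A| ,\tag{12}$$

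where $B_t(A)=\bigcup_{v\in A}B_t(v)$.

Partition $U$ into connected *cells* of between $L$ and $L'$ sites. To do so, root a spanning tree of each component and repeatedly cut off a minimal branch with at least $L$ sites. Such a branch has at most $\Delta L$ sites. Attach any remainder of fewer than $L$ sites to an adjacent cell.

There are at most $n/L$ cells, and each is adjacent to at most $D$ others. Call a connected family of cells a *cluster*. At most $D^{2j}$ clusters of $j$ cells contain a given cell, as one sees by walking around a spanning tree.

Let $K(v)$ be the cluster of cells meeting $B_t(v)$. If a cluster $K$ has $j$ cells and fewer than $k$ sites, then

$$\#\{v:K(v)\subset K\}\le j .\tag{13}$$

Indeed, the $t$-neighborhood of this set lies within the at most $L'j$ sites of $K$, and (12) applies.

#### 2. Local linear forms

Choose vectors $a_{vC}\in\mathbb Z_q^\ell$ independently and uniformly for $C\in K(v)$, and set $a_{vC}=0$ for all other cells $C$. A *relation* is a nonzero $z\in\mathbb Z_q^U$ with

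$$\sum_vz_va_{vC}=0\quad\text{for every cell }C .\tag{14}$$

Call a cluster $K$ *defective* if it has fewer than $k$ sites and $K=\bigcup_{z_v\ne0}K(v)$ for some relation $z$.

For a cluster with $j$ cells and fewer than $k$ sites, (13) leaves at most $q^j$ candidates $z$. For each candidate, the $j$ equations (14) with $C\in K$ are independent. Each holds with probability at most $2^{-\ell}$, because it contains a term uniform on a subgroup with at least $2^\ell$ elements. A given cell thus lies in a defective cluster with probability at most

$$\sum_{j\ge1}(qD^22^{-\ell})^j\le1/L .$$

Let $W$ be the set of sites whose cells lie in no defective cluster. By averaging, we can fix the $a_{vC}$ so that

$$|W|\ge(1-1/L)\,n .\tag{15}$$

#### 3. The critical pair

Put $\beta=\theta-\gamma/2$ and introduce the following independent variables. Each cell $C$ has a *switch*, which is on with probability $q^{-\beta|C|}$, and a uniform *key* $u_C\in\mathbb Z_q^\ell$. Both are stored at one site of $C$. Each site also has a uniform variable $\xi_v\in\mathbb Z_q$.

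Call $v\in W$ *active* if all switches in $K(v)$ are on. Define two readouts as follows.

| Site | $y_v$ under $P$ | $y_v$ under $Q$ |
|---|---|---|
| active | $\sum_Ca_{vC}\cdot u_C$ | $\xi_v$ |
| inactive in $W$, if $\alpha>1$ | $\xi_v$ | $\xi_v$ |
| inactive in $W$, if $\alpha<1$ | $0$ | $0$ |
| outside $W$ | $0$ | $0$ |

Both laws belong to $\mathcal C(G,r,0)$.

Fix the switches, and suppose that every cluster of switched-on cells has fewer than $k$ sites. We claim that no relation is supported on the active sites. If $z$ were one, take a connected component $K$ of $\bigcup_{z_v\ne0}K(v)$. Each $K(v)$ in this union lies in $K$ or is disjoint from it. Restricting $z$ to the sites with $K(v)\subset K$ therefore gives another relation. All cells of $K$ are on, so $K$ has fewer than $k$ sites and is defective. But it contains the cell of a site of $W$, a contradiction.

It follows that every nontrivial character of the active outputs has mean zero under $P$. These outputs are thus uniform, and they are independent of the $\xi_v$. For such switches the conditional laws of $P$ and $Q$ coincide. A Peierls estimate, using (11), now gives

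$$\|P-Q\|_1\le2\sum_{K:\,\|K\|\ge k}q^{-\beta\|K\|}\le2Nq^{-(\theta-\gamma)k}\sum_{j\ge1}\big(D^2q^{-\gamma L/2}\big)^j\le Nq^{-(\theta-\gamma)k},\tag{16}$$

where $\|K\|$ is the number of sites in the cluster $K$.

To compare the entropies we use the event that all switches are on. It has probability $q^{-\beta n}$.

#### 4. $\alpha>1$ case

Here $Q$ is uniform on $\mathbb Z_q^W$. When all switches are on, the readout for $P$ is a function of the keys and takes at most $q^{\ell n/L}$ values. By (5),

$$\mathcal I_\alpha(Q)=|W|,\qquad\mathcal I_\alpha(P)\le\ell n/L+\beta n/\theta .$$

#### 5. $0<\alpha<1$ case

Now the readout for $P$ is always a function of the switches and keys. When all switches are on, the readout for $Q$ is uniform on $\mathbb Z_q^W$. Hence

$$\mathcal I_\alpha(Q)\ge|W|-\beta n/\theta,\qquad\mathcal I_\alpha(P)\le(\ell+1)n/L .$$

In both cases, (11) and (15) give

$$\mathcal I_\alpha(Q)-\mathcal I_\alpha(P)\ge\Big(\frac{\gamma}{2\theta}-\frac{\ell+2}{L}\Big)n\ge\frac{\gamma\varepsilon}{8\theta}N .\tag{17}$$

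This proves Theorem 2(b).

Finally, if $\theta\kappa>1$, choose $\varepsilon$ and $\gamma$ with $(\theta-\gamma)\limsup_ik_\varepsilon(G_i)/\log N_i>1$. Along a subsequence the bound (16) tends to zero while (17) persists. This completes the proof of Theorem 1. ∎

### C. Origin of the instability and examples

The instability is absent before coarse graining. Take two states $\mu,\mu'$ of the form (1) on the same spin spaces, with $r,J$ fixed and all a priori probabilities bounded below. The conditional law of $x_v$ is determined by the marginal on $B_{2r}(v)$, whose entries are bounded below (compare Ref. [15]). If $\|\mu-\mu'\|_1\le\delta$, changing one spin thus changes $\log(\mu/\mu')$ by $O(\delta)$. Both states are normalized, so $|\log(\mu/\mu')|=O(\delta N)$ everywhere. Equation (5) then gives stability on every bounded-degree graph.

Our critical pair uses one microscopic state and two readouts. It can also be realized with two states of the kind just described and one readout. Let $\pi$ be a positive distribution on $\mathbb Z_q$ concentrated near $0$. For each of the two readouts $f$, consider

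$$\mu(x,y)=\prod_v\nu_v(x_v)\,\pi\big(y_v-f_v(x)\big).$$

This is a Gibbs state for the spins $(x_v,y_v)$. Its spin spaces and interactions are bounded, and its a priori probabilities are bounded below, uniformly in $G$. Coarse grain it by forgetting $x_v$ at every site.

The results are the convolutions of $P$ and $Q$ with $\pi^{\otimes V}$. Convolution does not increase their distance. It raises each entropy by between $0$ and $N\mathcal I_\alpha(\pi)$, by Schur concavity and Section III. Choosing $\mathcal I_\alpha(\pi)\le\gamma\varepsilon/(16\theta)$ preserves half of the gap (17). So when $\theta\kappa>1$, merely ignoring part of each spin destroys observability.

The three regimes of Theorem 1 are illustrated by the following graphs.

* For boxes in $\mathbb Z^d$, and for bounded-degree trees and planar graphs [10], $k_\varepsilon$ is bounded. Thus $\kappa=0$ and all orders are stable.

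* Suppose every set $A$ of at most $N/2$ sites has at least $h|A|$ outside neighbors, for a fixed $h>0$. Random regular graphs of degree at least three are such expanders with high probability [16]. For small $\varepsilon$, applying this property to unions of components gives $k_\varepsilon\ge(1-\varepsilon-\varepsilon/h)N$. Thus $\kappa=\infty$, and no order $\alpha\ne1$ is stable under all local coarse grainings. Moreover, the exponential rate in (16) can be brought arbitrarily close to $q^{-\theta N}$. By Lemma 1, even unrestricted distributions cannot hide an extensive gap at a faster rate.

* Take expanders of $(\kappa_0+o(1))\log N$ sites each, and join them into a chain by single edges. The preceding estimate, applied to the least damaged expander, gives $\kappa=\kappa_0$. For $\kappa_0=2$, for example, the stable orders are exactly $2/3\le\alpha\le2$.

## V. Observability of Rényi entropies: Growing windows

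On a lattice, fixed windows are harmless. We now ask how fast they may grow with the system. In dimensions two and higher, the answer does not depend on $\alpha$.

**Theorem 3.** *Let $G_i$ be the box $\{1,\dots,i\}^d$ with $d\ge2$. Let $r_i\ge1$, and fix $J\ge0$. Then $\mathcal I_\alpha$ is stable on the classes $\mathcal C(G_i,r_i,J)$ if and only if $r_i^d=o(\log N_i)$.*

For sufficiency, cut the box into cubes of side $\lceil2dr_i(1+2^dJ)/\tau\rceil$, truncated at the boundary. Each window meets at most $b=2^d$ cubes. Each cut contributes at most $2r_i$ layers to $T$, so (6) holds. The cubes have $o(\log N_i)$ sites, and Lemma 2 gives (10) as before.

For necessity, pass to a subsequence on which $r^d\ge a_0\log N$ with $a_0>0$, and let $N$ be large. As cells use cubes of side

$$\rho=\big\lfloor(a_0\log N)^{1/d}/(d+1)\big\rfloor .$$

The window of a site contains its own cell and all cells sharing a face with it. Choose a prime $p$ with $q^{\rho^d}/2<p\le q^{\rho^d}$. A cell can then display any element of $\mathbb F_p$, and $\log p\ge a_1\log N$ for some fixed $a_1>0$.

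Fix an even integer $M\ge32/(a_1\theta)$. Pack into the box at least $N/(2M^2\rho^d)$ disjoint plates, each an $M\times M$ array of cells. Sites outside the plates display $0$. In each plate, mark a set $Z$ of $M/2$ cells lying in distinct rows.

For a set $F$ of cells in a plate, let $\partial F$ be its set of outside neighbors in that plate, and put $\bar F=F\cup\partial F$. We claim that

$$|F|\le M^2/2\ \Longrightarrow\ |\bar F\setminus Z|\ge|F| .\tag{18}$$

If the conclusion fails, then $|\partial F|<|Z\cap\bar F|$. The set $X=\partial F\cup(Z\setminus\bar F)$ therefore has fewer than $M/2$ cells. Some row containing a marked cell avoids $X$, and that marked cell must lie in $F$. A connected set which meets $F$ and avoids $\partial F$ is contained in $F$. Hence $F$ contains this row, and then every column that avoids $X$. There are more than $M/2$ such columns, so $|F|>M^2/2$. This proves (18).

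Give each unmarked cell $w$ an independent uniform key $u_w\in\mathbb F_p$. To each cell $v$ assign a form $\varphi_v=\sum_wa_{vw}u_w$, where $w$ runs over the unmarked cells of the plate equal or adjacent to $v$.

By (18) and Hall's marriage theorem, the cells of any $F$ with $|F|\le M^2/2$ can be matched to distinct keys occurring in their forms. The corresponding minor of $(a_{vw})$ is a nonzero polynomial in the coefficients. The product of these minors over all $F$ has degree at most $M^22^{M^2}<p$, so it is nonzero for some choice of coefficients in $\mathbb F_p$. With this choice, any $M^2/2$ of the forms are independent and uniform.

Switch each cell on independently with probability $N^{-4/M^2}$. A cell that is on displays $\varphi_v$ under $P$, and a fresh uniform $\xi_v\in\mathbb F_p$ under $Q$. Under both laws, a cell that is off displays $\xi_v$ if $\alpha>1$ and $0$ if $\alpha<1$. Then $P,Q\in\mathcal C(G,r,0)$. Their conditional laws agree unless some plate has more than half of its cells on. Therefore

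$$\|P-Q\|_1\le2N\,2^{M^2}N^{-2}\longrightarrow0 .$$

A plate is entirely on with probability $N^{-4}$, and it has $M^2$ cells but only $M^2-M/2$ keys. The estimates of Sections IV B 4 and IV B 5 show that it contributes at least

$$\frac M2\log p-M^2-\frac{4\log N}{\theta}\ \ge\ \frac M4\log p$$

to $\mathcal I_\alpha(Q)-\mathcal I_\alpha(P)$. The plates are independent and $\log p\ge\rho^d/2$, so the total gap is at least $N/(16M)$. This violates (2). ∎

## VI. Observability of Rényi entropies: Quantum states

Call a state on $(\mathbb C^q)^{\otimes V}$ *$2r$-dependent* if its reduction to any two sets at distance greater than $2r$ is a product state. Outputs of bounded-depth nearest-neighbor circuits acting on product states have this property for some fixed $r$, also after local ancillas are discarded. Theorems 1–3 remain valid when $\mathcal C(G,r,J)$ is replaced by this class, with the trace norm and the Rényi entropy of the spectrum.

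The counterexamples carry over because laws in $\mathcal C(G,r,0)$ are diagonal $2r$-dependent states. For stability, we repeat the proof of Lemma 2 with $J=0$. The sets $B\setminus T$ are at mutual distance greater than $2r$, so the state on their union is a product. Discarding $T$ changes the entropy by at most $|T|$. This is weak subadditivity [17]: tracing out a subsystem changes any Rényi entropy by at most the logarithm of its dimension.

On each selected block, measure in an eigenbasis of $P_B$ if $\alpha>1$, and of $Q_B$ if $\alpha<1$. The diagonal of a density matrix is majorized by its spectrum, so the outcome distributions still satisfy $\|P_B\|_\alpha\ge q^{5\gamma k}\|Q_B\|_\alpha$. Lemma 1 and the test then apply unchanged.

## VII. Conclusions

For bounded finite-range interactions on bounded-degree graphs, the observability of Rényi's entropy after local coarse graining is a geometric property. A piece of $k$ sites can hide an entropy difference in an event of probability about $q^{-\theta k}$, and in no rarer one. A system made of $N/k$ pieces exhibits such events when $q^{\theta k}\ll N$. We have shown that this count gives the exact threshold on every sequence of such graphs.

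On crystal lattices with fixed windows, this confirms the position of Ref. [3] for all orders and at all positive temperatures. In dimension two or more, it ceases to hold once the windows contain a number of sites proportional to $\log N$. On expanders it fails already for bounded windows.

Some questions remain open. The criterion concerns all window radii at once, and we have not found the smallest radius at which instability appears. Our critical pairs are designed for the purpose, so a particular model with a particular blocking rule may be stable even when $\theta\kappa>1$. For chains with growing windows, only the sufficiency part of Theorem 3 carries over. Coarse-grained quantum Gibbs states are not covered by Section VI.
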